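# A Short Deterministic Proof for Metric Clustering to Minimize the Sum of Radii

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider covering an $n$-point metric space by at most $k$ balls of minimum total radius. Gibson, Kanade, Krohn, Pirwani and Varadarajan gave a randomized algorithm that finds an optimal cover in $n^{O(\log n\cdot\log\Delta)}$ time, where $\Delta\ge 2$ bounds the ratio of the largest to the smallest interpoint distance. We give a simpler proof of their theorem. It replaces probabilistic partitions by a two-way split, taken from a fixed list of $O(n^2)$ sets, that balances the cost of an optimal cover. The resulting algorithm has the same time bound and is deterministic.

**Keywords** Clustering · Sum of radii · Balanced separator · Exact algorithm

## 1 Introduction

Suppose that a set of clients must be served by at most $k$ transmitters, and that each transmitter costs an amount proportional to its range. Choosing the sites and ranges as cheaply as possible is a clustering problem whose objective is the sum of the cluster radii.

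Let $(P,d)$ be a metric space with $n$ points. The ball with center $v\in P$ and radius $r\ge0$ is $\mathrm B(v,r)=\{p\in P \mid d(v,p)\le r\}$. For a set $S$ of balls, $\mathrm{cost}(S)$ is their total radius. A *$\kappa$-cover* of $Q\subseteq P$ consists of at most $\kappa$ balls, centered anywhere in $P$, that together contain $Q$. It is *optimal* if no $\kappa$-cover of $Q$ is cheaper. The $k$-cover problem is the following:

> Given $(P,d)$ and an integer $k\ge1$, find an optimal $k$-cover of $P$.

Throughout, $\Delta$ is an upper bound on the *aspect ratio*, the largest interpoint distance divided by the smallest. We take $\Delta\ge2$ so that $\log\Delta\ge 1$. Running times count arithmetic operations and comparisons.

Gibson et al. [9] showed that the problem is NP-hard. Their main theorem [9, Theorem 3] is that a randomized algorithm solves it exactly, with probability at least $1/2$, in $n^{O(\log n\cdot\log\Delta)}$ time. The algorithm uses the probabilistic partition of [4, 7] to break the points into many pieces of half the diameter. It then guesses the $O(\log n)$ optimal balls that are cut, and recurses on the pieces. Banerjee et al. [1] developed refined hierarchical probabilistic partitions, which give the bound $n^{O(\log n\log\log n+\log\Delta)}$ (see [11, Sect. 1.2]).

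In polynomial time, Charikar and Panigrahy [6] obtained a constant approximation factor, and Buchem et al. [3] obtained $3+\epsilon$. Recently, Grandoni, Gupta and Yadav [11] gave a randomized polynomial-time approximation scheme. Feng et al. [8] gave a deterministic one that runs in $n^{O(\log(1/\epsilon))}$ time, using partitions generated by expander walks and hitting sets. When the distances are integers of size at most $\Delta$, their scheme with $\epsilon=1/(2\Delta)$ yields an exact solution. For perturbation-stable instances, Ravichandran and Reyzin [13] gave an exact polynomial-time algorithm, in which a partition like that of [9] is derandomized by approximately min-wise independent orders.

### Our Results

We prove the main theorem of [9] for all metrics and all $k$, with the same time bound and with a deterministic algorithm (Theorem 3). The contribution is the simplicity of the proof. We do not improve on the running times of [1, 8], and we do not revisit the hardness results of [9].

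The main idea is to reduce the *cost* of a subproblem instead of its diameter. Halve $P$ repeatedly in an arbitrary way, ignoring the metric, and consider the neighborhoods of the resulting sets. We show that for any optimal cover, one of these neighborhoods cuts $O(\log n)$ balls and leaves at most two thirds of the cost on either side. The algorithm tries them all.

This removes the random partition of [9] and the estimate of its cutting probability. It also removes the repeated trials, the tracking of failure probabilities through the recursion, and the dynamic program that divides the $k$ balls among many pieces. What remains is a pigeonhole argument, an extremal choice and an induction. No outside result is used.

Several ingredients come from earlier work. Guessing the cut balls and recursing is the strategy of Gibson et al. [9, 10], and Lemma 1 is the standard averaging argument behind separators such as the lines in [10]. Using the distance to a set as a coordinate is familiar from Bourgain's embedding [2]. The observation that the optimal balls inside a ball of radius $s$ cost at most $s$ appears, for example, in [8, Lemma 2.1] and [13, Lemma 3.2].

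The closest precedents we know for our split are the separators of Campbell et al. [5] for graphs of linear growth, and the cost-balanced separator in the rounding step of [11, Sect. 1.1.2]. Both grow a ball around one point, and both use connectivity to obtain balance. An optimal cover need not be connected, and the algorithm does not know its components. The halving argument of Lemma 2, a relative of ball growing [12], needs no connectivity. To our knowledge this step is new.

Section 2 contains the whole proof, and Sect. 3 closes with a question.

## 2 A Deterministic Algorithm for General Metrics

Assume that $n\ge2$, and scale the metric so that the smallest interpoint distance is $1$. All distances are then at most $\Delta$. Let $L=\lceil\log_2 n\rceil$.

Split $P$ arbitrarily into two *halves* whose sizes differ by at most one. Split each half in the same way, and continue down to single points. Call the $2n-1$ sets in this binary tree *blocks*. The block $P$ has depth $0$, and every block has depth at most $L$.

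For a block $A$ and a real $t\ge0$, define the *region*

$$N(A,t)=\{p\in P\mid d(p,A)\le t\},\qquad\text{where } d(p,A)=\min_{a\in A}d(p,a).$$

The regions of one block are nested and nonempty, so at most $n$ of them are distinct. Hence there are fewer than $2n^2$ regions, and they can be listed in polynomial time.

A ball is *inside* a region $R$ if it is contained in $R$, and *outside* $R$ if it is disjoint from $R$. Otherwise $R$ *cuts* it.

**Lemma 1** *Let $S$ be a set of balls, $A$ a block, and $I\subseteq[0,\infty)$ an interval of length $\delta>0$. For some $t\in I$, the region $N(A,t)$ cuts at most $2\,\mathrm{cost}(S)/\delta$ balls of $S$.*

*Proof* Every $p\in \mathrm B(v,r)$ satisfies $|d(p,A)-d(v,A)|\le r$. So $N(A,t)$ can cut $\mathrm B(v,r)$ only if $t$ lies in $[d(v,A)-r,\ d(v,A)+r]$. These intervals, one for each ball of $S$, have total length $2\,\mathrm{cost}(S)$. They therefore cannot cover every point of $I$ more than $2\,\mathrm{cost}(S)/\delta$ times. □

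The next lemma is the structural fact on which the algorithm rests.

**Lemma 2** *Let $S$ be an optimal $\kappa$-cover of some $Q\subseteq P$, with cost $c>0$. There is a region $R$ that cuts at most $3L$ balls of $S$, such that the balls of $S$ inside $R$ have total cost at most $2c/3$, and so do those outside $R$.*

*Proof* Let $\delta=2c/(3L)$. Call a region *heavy* if the balls of $S$ inside it have total cost more than $2c/3$. Let $i$ be the largest integer for which some block $A$ of depth $i$ has $N(A,i\delta)$ heavy. Such an $i$ exists because $N(P,0)=P$ is heavy.

The block $A$ is not a single point. If it were, $N(A,i\delta)$ would be a ball of radius $i\delta\le L\delta=2c/3$. Replacing the balls of $S$ inside it by this one ball would give a cheaper $\kappa$-cover of $Q$.

So $A$ has halves $A_1$ and $A_2$, and $N(A,i\delta)=N(A_1,i\delta)\cup N(A_2,i\delta)$. Every ball inside $N(A,i\delta)$ meets one of these two sets. Hence for one half, say $A_1$, the balls of $S$ that meet $N(A_1,i\delta)$ have total cost more than $c/3$.

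By Lemma 1, there is a $t\in[i\delta,(i+1)\delta]$ such that $R=N(A_1,t)$ cuts at most $2c/\delta=3L$ balls of $S$. We have

$$N(A_1,i\delta)\ \subseteq\ R\ \subseteq\ N(A_1,(i+1)\delta).$$

By the first inclusion, the balls outside $R$ cost less than $2c/3$. Since $A_1$ has depth $i+1$, the region on the right is not heavy, by the choice of $i$. So the balls inside $R$ cost at most $2c/3$. □

### The Algorithm

Call a ball *canonical* if its radius is the distance from its center to some point of $P$. There are at most $n^2$ canonical balls. Any ball can be shrunk to a canonical one without losing a point. Thus a set that has a $\kappa$-cover has an optimal one made of canonical balls.

The procedure below takes a set $Q\subseteq P$, a number of balls $\kappa\ge0$, and a recursion depth $h\ge0$. It may return FAIL, which has cost $\infty$. A union that involves FAIL is FAIL.

**Algorithm 1** $\mathrm{Cover}(Q,\kappa,h)$

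1. If $|Q|\le\kappa$, return $\{\mathrm B(q,0)\mid q\in Q\}$.
2. If $h=0$, return FAIL.
3. For every region $R$, every set $C$ of at most $3L$ canonical balls, and all integers $\kappa_1,\kappa_2\ge0$ with $|C|+\kappa_1+\kappa_2=\kappa$, form the candidate
$$C\ \cup\ \mathrm{Cover}(Q'\cap R,\ \kappa_1,\ h-1)\ \cup\ \mathrm{Cover}(Q'\setminus R,\ \kappa_2,\ h-1),$$
where $Q'$ is the set of points of $Q$ that $C$ leaves uncovered.
4. Return a cheapest candidate.

To solve the $k$-cover problem, call $\mathrm{Cover}(P,k,H)$ with $H=\lfloor\log_{3/2}\Delta\rfloor+1$.

**Running Time** A call that reaches step 3 has $\kappa<n$. It therefore forms at most $2n^2\cdot(n^2+1)^{3L}\cdot n=n^{O(\log n)}$ candidates. Each takes two recursive calls and polynomial additional work. The recursion has depth $H=O(\log\Delta)$, so the total time is $n^{O(\log n\cdot\log\Delta)}$.

**Correctness** By construction, $\mathrm{Cover}(Q,\kappa,h)$ returns either FAIL or a $\kappa$-cover of $Q$. We prove the following by induction on $h$:

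> If $Q$ has a $\kappa$-cover of cost less than $(3/2)^h$, then $\mathrm{Cover}(Q,\kappa,h)$ returns an optimal $\kappa$-cover of $Q$.

If $|Q|\le\kappa$, step 1 returns a cover of cost $0$, which is optimal. Otherwise, let $S$ be an optimal $\kappa$-cover made of canonical balls, and let $c<(3/2)^h$ be its cost. Since $|Q|>\kappa$, some ball of $S$ contains a point other than its center, so $c\ge1$. This forces $h\ge1$. In particular, the case $h=0$ is settled.

Take the region $R$ given by Lemma 2. Let $C$, $S_1$ and $S_2$ consist of the balls of $S$ that are cut by $R$, inside $R$ and outside $R$, respectively. Step 3 tries this $R$ and $C$ with $\kappa_1=|S_1|$ and $\kappa_2=\kappa-|C|-|S_1|\ge|S_2|$.

Each point of $Q'$ lies in a ball of $S_1\cup S_2$. So $S_1$ is a $\kappa_1$-cover of $Q'\cap R$, and $S_2$ is a $\kappa_2$-cover of $Q'\setminus R$. Each of these covers costs at most $2c/3<(3/2)^{h-1}$. By induction, the two recursive calls return covers of cost at most $\mathrm{cost}(S_1)$ and $\mathrm{cost}(S_2)$. This candidate therefore costs at most $\mathrm{cost}(C)+\mathrm{cost}(S_1)+\mathrm{cost}(S_2)=c$, which completes the induction.

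Finally, one ball of radius $\Delta<(3/2)^H$ covers $P$. Hence $\mathrm{Cover}(P,k,H)$ returns an optimal $k$-cover.

**Theorem 3** *Let $(P,d)$ be an $n$-point metric space whose aspect ratio is at most $\Delta$, where $\Delta\ge2$, and let $k\ge1$ be an integer. An optimal $k$-cover of $P$ can be computed deterministically in $n^{O(\log n\cdot\log\Delta)}$ time.*

## 3 Future Work

The factor $\log n$ in the exponent comes only from the number of balls cut in Lemma 2. Is there an equally simple family of regions, computable in polynomial time, for which a constant number of cut balls suffices? With such a family, Algorithm 1 would run in $n^{O(\log\Delta)}$ time. This would give a short proof, for arbitrary distances, of the bound that follows from [8] for integer distances.
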